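# The Exact Communication Cost of Sharing a Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed multi-task regression in which each of $m$ machines estimates its own $p$-dimensional vector, and the vectors share a support of size $s$. For isotropic Gaussian designs we determine, with the leading constant, how many bits are needed to reduce the minimax risk to a fraction $D$ of the single-machine risk. In units of $\log_2\binom ps$, the optimal traffic per machine is $(1-\sqrt D)^2$, provided $m$ exceeds $(p/s)^{(1-\sqrt D)^2}$. This exponent is also sharp. If uploads are free and one message is broadcast to all machines, its optimal length is $1+mD-(m+1)D^{m/(m+1)}$ for $D\ge 1/m$. The lower bounds allow any number of rounds.

## 1 Introduction

When regression tasks depend on the same few variables, the cost of finding these variables can be divided among the tasks [Lounici et al., 2011]. Wang, Kolar and Srebro [2015] showed that much of this gain survives when every task lives on its own machine. In their algorithm, DSML, each worker uploads $p$ real numbers and then downloads the estimated support, which takes about
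$$N=\log_2\binom ps$$
bits.

We ask how far this communication can be reduced. The download is the part that is special to multi-task learning. Uploading can be left to a small sample of the workers, but every worker has to produce its own predictor, so every worker has to be told something. It need not be told the whole support, since its own data already say a good deal about the variables that matter most to it.

We find the exact first-order tradeoff between bits and risk in three models of communication. Table 1 states the results, and Table 2 gives some values. For example, with enough machines, $0.086N$ bits per machine in total halve the minimax risk, and no protocol does so with a smaller constant. On the other hand, reducing the risk by an unbounded factor takes $(1-o(1))N$ bits per machine. For that purpose the download of DSML is optimal, constant included.

| Approach | Communication per worker | Prediction risk |
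|---|---|---|
| Local | none | $R_{\rm loc}=2\sigma^2s\log(p/s)/n$ |
| DSML, under a signal strength condition | $p$ reals up, $N$ bits down | $O\big(\frac{\sigma^2s}{n}(1+\frac{\log p}{m})\big)$ plus a second-order term |
| Theorem 1 | $\alpha N$ bits in total | $(1-\sqrt{\min\{\alpha,\gamma,1\}})^2R_{\rm loc}$ |
| Theorem 2, private messages | free upload, $\alpha N$ bits down | $\max\{1/m,(1-\sqrt\alpha)_+^2\}R_{\rm loc}$ |
| Theorem 2, broadcast | free upload, $\alpha N$ bits down | $\max\{1/m,D_m(\alpha)\}R_{\rm loc}$ |

*Table 1: Risk with $n$ samples per task and $m=(p/s)^{\gamma+o(1)}$ tasks. The last three rows are matching upper and lower bounds, up to $o(R_{\rm loc})$. The function $D_m$ is defined after (2).*

| Target risk | Private, $m\ge10$ | Broadcast, $m=2$ | Broadcast, $m=10$ | Broadcast, $m\to\infty$ |
|---|---|---|---|---|
| $R_{\rm loc}/2$ | 0.086 | 0.110 | 0.142 | 0.153 |
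| $R_{\rm loc}/10$ | 0.468 | impossible | 0.644 | 0.670 |

*Table 2: The necessary and sufficient download, as a fraction of $N$, to three decimals.*

## 2 Distributed Estimation and Side Information

Most lower bounds in distributed estimation concern one parameter, estimated at one place. Braverman et al. [2016] obtain the tradeoff for sparse Gaussian means up to logarithmic factors and deduce lower bounds for sparse regression. Acharya et al. [2019] achieve communication sublinear in the dimension under norm constraints. Neither line of work determines what must be sent back to machines with different parameters. Tradeoffs with exact constants are known for some other problems, such as storing a nonparametric estimate [Zhu and Lafferty, 2018].

The closest statistical work is that of Amiraz, Krauthgamer and Nadler [2022]; see Fonseca and Nadler [2023] for regression. Amiraz et al. recover a common sparse mean with entries $\sqrt{2r\log p}$ by letting about $p^{(1-\sqrt r)^2}$ machines vote for their largest coordinates, and they leave the optimality of their tradeoff open. We use their voting rule and prove that its exponent is optimal in our setting. That proof relies on a Hellinger inequality of Jayram [2009] and Braverman et al. [2016].

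The download is a source coding problem in which the decoders have side information. Our protocols use random binning [Slepian and Wolf, 1973], incremental hashing with feedback [e.g., Braverman and Rao, 2014], and layered descriptions for decoders of different quality [Heegard and Berger, 1985; Ng et al., 2012]. The Heegard–Berger converse does not apply here. Its encoder cannot see the side information, so the decoders' observations may be coupled into a Markov chain. Our master may see all the data and exploit their particular values. Kaspi [1994] treats such an informed encoder when one of two decoders has no side information. Our main technical result, Proposition 7, handles an informed encoder and any fixed number of decoders with conditionally independent regression samples.

## 3 Preliminaries

Worker $t\in[m]$ holds
$$y_t=X_t\beta_t+\epsilon_t,\tag{1}$$
where $X_t\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1)$ entries and $\epsilon_t\sim\mathcal N(0,\sigma^2I)$. All designs and noises are independent. The matrix $B=(\beta_1,\dots,\beta_m)$ has at most $s$ nonzero rows, and its entries are otherwise unrestricted. Worker $t$ outputs $\tilde\beta_t$. The risk is
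$$\sup_B\ \frac1m\sum_{t=1}^m\mathbb E\|\tilde\beta_t-\beta_t\|^2,$$
which is also the excess prediction risk.

Put $q=p/s$ and $L=\log q$. All limits are taken as
$$s\to\infty,\qquad q\to\infty,\qquad sL/n\to0.$$
In this regime $N\sim s\log_2q$. The minimax risk of a single task is asymptotic to $R_{\rm loc}=2\sigma^2sL/n$ [Su and Candès, 2016; Guo et al., 2024].

The workers communicate with a master that has no data. Shared randomness is free, and budgets must be respected on every input. We define three minimax risks.

- **Total traffic, $R^{\rm tot}(\alpha)$.** The master converses with each worker over a private link, interleaving the conversations as it likes. Given the shared randomness, the transcript of a link determines who speaks next on it. A worker sees only its own data and its own link. At most $\alpha mN$ bits are sent, counting all links and both directions.
- **Private download, $R^{\rm priv}(\alpha)$.** The master sees all the data and sends a separate string to each worker. The total length is at most $\alpha mN$.
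- **Broadcast, $R^{\rm bc}(\alpha)$.** The master sees all the data and sends the same string, of length at most $\alpha N$, to every worker.

A master that sees all the data can simulate the conversations, so $R^{\rm tot}(\alpha)\ge R^{\rm priv}(\alpha)$.

The answers are expressed through the functions
$$A_m(D)=1+mD-(m+1)D^{m/(m+1)},\qquad A_\infty(D)=\lim_{m\to\infty}A_m(D)=1-D+D\log D.\tag{2}$$
Each decreases continuously from $1$ to $0$ on $[0,1]$, and $A_1(D)=(1-\sqrt D)^2$. Let $D_m$ be the inverse of $A_m$, with $D_m(\alpha)=0$ for $\alpha>1$.

## 4 Methodology

Say that a coefficient has *strength* $r$ if its square is $2r\sigma^2L/n$. Missing it costs $rR_{\rm loc}/s$. If $r<1$, the worker cannot find it alone, but can place it in a list of about $sq^{1-r}$ candidates. About $(1-r)\log_2q$ further bits per coefficient then identify it. Thus the coefficients that are most expensive to miss are the cheapest to point out.

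Fix a target $D\in(0,1)$ and a small $\eta$ with $1/\eta$ an integer. Let $G=\{0,\eta,\dots,1\}$.

> **Algorithm 1.**
>
> **Workers:** Rank the variables by a debiased estimate. If sampled, report to the master.
>
> **Master:** Form a candidate set $\hat S$ and send short hashes of its elements.
>
> **Workers:** Match the hashes against the local ranking to form a set $T_t$. Estimate the coefficients in $T_t$.

**Ranking.** Each worker splits its sample into parts of sizes $n_0=\lceil\sqrt{nsL}\rceil$, $n_1$ and $n_2=\lceil n/\sqrt L\rceil$, so that $n_1\sim n$. On part 0 it computes the best $s$-sparse least squares fit $\hat\beta_t$. On part 1 it computes the debiased estimate [cf. Javanmard and Montanari, 2014]
$$z_t=\hat\beta_t+n_1^{-1}X_{t,1}^\top(y_{t,1}-X_{t,1}\hat\beta_t).$$
It computes $z_t'$ in the same way on part 2.

For $\rho\in G$, let $\Lambda_t(\rho)$ consist of the $\min\{p,\lceil3sq^{1-\rho}\rceil\}$ indices with the largest $|z_{ti}|$. The *level* of index $i$ is
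$$\ell_{ti}=\max\{\rho\in G:i\in\Lambda_t(\rho)\}.$$

**Screening.** The master uses one of two rules.

- *Sum rule.* A random set of $\min\{m,\eta^{-2}\}$ workers upload all their levels, using $O(p)$ bits each. The set $\hat S$ contains the indices whose reported levels sum to more than $1$.
- *Voting rule.* For a parameter $\gamma'\in(0,1)$, a random set of $\lceil q^{\gamma'}\rceil$ workers upload $\Lambda_t(1)$, using $O(N)$ bits each. The set $\hat S$ contains the indices reported at least $k_0$ times, where $k_0$ is a fixed integer with $k_0(1-\gamma')>1$.

If $|\hat S|>(1+\eta)s$, the master replaces $\hat S$ by the empty set.

**Delivery.** The shared randomness gives every index an independent uniform bucket in $[s]$ and an independent random bit string. The *$\rho$-token* of an index is its bucket together with the first $\lceil(1-\rho+\eta)\log_2q\rceil$ bits of its string. The master goes through $\hat S$ in bucket order, so all bucket numbers together cost $O(s)$ bits.

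Worker $t$ starts from $T_t=\Lambda_t(1)$. On receiving a $\rho$-token, it adds to $T_t$ one member of $\Lambda_t(\rho)$ with that token, if there is one. Tokens are sent in one of two ways.

- *Dialogue.* For each $j\in\hat S$, the master reveals the tokens of $j$ for $\rho=1,1-\eta,\dots$, sending only the new bits. After each token the worker replies with one bit saying whether it found a match. At the first match the master moves to the next $j$. The dialogue is cut off after $\alpha'N$ bits, where $A_1(D)<\alpha'<\alpha$.
- *Broadcast.* For each $j\in\hat S$, the master draws $U_j$ uniformly from $(0,1)$. It obtains $\rho_j$ by rounding $\min\{1,D/U_j\}$ up to an element of $\{\ell_{1j},\dots,\ell_{mj},1\}$ if $m$ is fixed, and up to an element of $G$ if $m\to\infty$. It broadcasts $\rho_j$ and the $\rho_j$-token of $j$. If the message would exceed $\alpha N$ bits, it sends nothing. For fixed $m$ we take $\eta^{-2}\ge m$, so the sum rule supplies all the levels.

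Finally, $\tilde\beta_t$ equals $z_t'$ on $T_t$ and zero elsewhere.

## 5 Theoretical Analysis

The first theorem counts every bit that is sent. All proofs are in the appendix.

**Theorem 1.** *Suppose $\log m/\log(p/s)\to\gamma\in[0,\infty]$. For every fixed $\alpha\ge0$,*
$$\frac{R^{\rm tot}(\alpha)}{R_{\rm loc}}\longrightarrow\Big(1-\sqrt{\min\{\alpha,\gamma,1\}}\Big)^2.$$

The two parameters reflect different obstacles. The exponent $\gamma$ limits which variables the system can discover, and $\alpha$ limits how many of them each worker can be told about. When $m\ge p/s$, only the second obstacle remains. When $m=(p/s)^{o(1)}$, traffic of $O(N)$ bits per worker does not even improve the constant in the local risk.

The second theorem isolates the download.

**Theorem 2.** *Let $m$ be fixed, or let $m\to\infty$, in which case $1/m$ and $D_m$ are read as $0$ and $D_\infty$. For every fixed $\alpha\ge0$,*
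$$\frac{R^{\rm priv}(\alpha)}{R_{\rm loc}}\longrightarrow\max\Big\{\frac1m,(1-\sqrt\alpha)_+^2\Big\},\qquad \frac{R^{\rm bc}(\alpha)}{R_{\rm loc}}\longrightarrow\max\Big\{\frac1m,D_m(\alpha)\Big\}.$$
*The broadcast limit is approached by one-round protocols in which each worker uploads $O(p)$ bits.*

Thus protocols with the communication pattern of DSML do as well as a master that sees all the data. Broadcast is more expensive than a private message because one string must serve tasks of different strengths. In the least favorable instance, these strengths form a geometric progression.

**Corollary 3.**

*(i) For fixed $m$, the centralized minimax risk is asymptotic to $R_{\rm loc}/m$. A broadcast of $\alpha N$ bits attains it asymptotically if and only if $\alpha\ge2-(m+1)m^{-m/(m+1)}$.*

*(ii) If $m\to\infty$ and $\alpha<1$, all three risks are at least $((1-\sqrt\alpha)^2-o(1))R_{\rm loc}$. This remains true if the nonzero rows of $B$ must have norm above any prescribed threshold.*

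Part (ii) covers the signal strength condition of Wang et al. Even under that condition, shortening their download by a fixed fraction brings the factor $\log(p/s)$ back into the risk.

## 6 Discussion

We have determined the first-order value of communication in shared-support regression, at the scale of one support description per worker. The lower bounds apply to any class of designs that contains the isotropic Gaussian one. The matching protocols are proved only for that design. Their pilot fit is computationally expensive, although the proofs use only its symmetry and the fact that its risk is $o(\sigma^2)$.

The theorems describe the risk up to $o(R_{\rm loc})$, so they do not give the lower-order number of bits that can be saved at the oracle rate $\sigma^2s/n$. They also leave open the regime $n\asymp s\log(p/s)$, and they do not address the question of Wang et al. about designs without restricted eigenvalues.

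# Appendix

We scale so that $\sigma=1$. Entropies are in nats. Facts 1–3 are stated in Appendix E.

## A Proof of the Upper Bounds

Fix a set $S$ of size $s$ that contains the nonzero rows of $B$. Put
$$r_{tj}=\frac{n\beta_{tj}^2}{2L},\qquad \kappa_{tj}=\min\{r_{tj},\ell_{tj}\},\qquad\bar\kappa_j=\frac1m\sum_t\kappa_{tj}.$$
The parameters $D,\eta,\gamma'$ are fixed. All $o(1)$ terms are uniform in $B$, $t$ and $j$.

**Lemma 4.**

*(a) For $i\notin S$, $\rho\in G$ and $q\ge5$, we have $\mathbb P(i\in\Lambda_t(\rho))\le5q^{-\rho}$.*

*(b) $\mathbb E\|\tilde\beta_t-\beta_t\|^2/R_{\rm loc}\le s^{-1}\sum_{j\in S}\mathbb E[\kappa_{tj}\mathbf 1\{j\notin T_t\}]+\eta+o(1)$.*

*(c) If $r_{tj}\ge D$, then $\mathbb P(j\in\Lambda_t(1))\ge q^{-(1-\sqrt D)^2-o(1)}$.*

*Proof.* Drop the index $t$. Part (a) holds because the indices outside $S$ are exchangeable and $|\Lambda(\rho)|\le4sq^{1-\rho}$.

For the other parts, let $\Delta=\beta-\hat\beta$ and $v=1+\|\Delta\|^2$, and let $e$ be the residual vector on part 1. By Fact 1, $\mathbb E\|\Delta\|^2\to0$. Given $(\hat\beta,e)$, the vector $X_1^\top e$ is Gaussian with mean $\Delta\|e\|^2/v$ and covariance $\|e\|^2(I-\Delta\Delta^\top/v)$.

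Write $(I-\Delta\Delta^\top/v)^{1/2}=I-\Gamma$. The matrix $\Gamma$ has rank at most one and norm at most $\|\Delta\|^2/v$. Then
$$\sqrt n\,z=\sqrt n\,\beta+\omega g+\xi,\qquad \omega=\frac{\sqrt n\|e\|}{n_1},\qquad \xi=\sqrt n\Big(\frac{\|e\|^2}{n_1v}-1\Big)\Delta-\omega\Gamma g,$$
where $g\sim\mathcal N(0,I_p)$ is independent of $(\hat\beta,e)$. Given $\hat\beta$, the variable $\|e\|^2/v$ is $\chi^2_{n_1}$. Hence $\mathbb E(\omega-1)^2\to0$ and $\mathbb E\|\xi\|^2\le3(n/n_1)\mathbb E\|\Delta\|^2\to0$.

For $\rho>0$, let $\zeta_\rho$ be the $\lceil sq^{1-\rho}\rceil$-th largest of $|g_i|$, $i\notin S$. Markov's inequality gives
$$\mathbb P(\zeta_\rho\ge\sqrt{2\rho L}+x)\le e^{-x^2/2},\qquad x\ge0.$$
The list $\Lambda(\rho)$ has at least $\lceil sq^{1-\rho}\rceil$ members outside $S$, and one of them has $|g_i|\le\zeta_\rho$. Therefore
$$j\notin\Lambda(\rho)\quad\Longrightarrow\quad\sqrt n|z_j|\le\omega\zeta_\rho+\|\xi\|.\tag{3}$$
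On this event $\sqrt{2r_jL}\le\omega(\zeta_\rho+|g_j|)+2\|\xi\|$. The moment bounds above then give
$$\mathbb E[(r_j-\rho)_+\mathbf 1\{j\notin\Lambda(\rho)\}]=o(1).\tag{4}$$

If $j\notin T$, then $\ell_j<1$ and $j\notin\Lambda(\ell_j+\eta)$. Summing (4) over $\rho\in G\setminus\{0\}$ yields
$$\mathbb E[r_j\mathbf 1\{j\notin T\}]\le\mathbb E[\kappa_j\mathbf 1\{j\notin T\}]+\eta+o(1).$$
The set $T$ has at most $5s$ elements and does not depend on part 2. Given the pilot, each $z_i'$ is unbiased with variance $(v+\Delta_i^2)/n_2$. So the expected error on $T$ is $O(s/n_2)=o(R_{\rm loc})$. This proves (b).

For (c), assume $\beta_j>0$ and fix $\delta>0$. Put $x=(1-\sqrt D+\delta)\sqrt{2L}$ and condition on $g_j\in[x,x+1]$. This event has probability $q^{-(1-\sqrt D+\delta)^2-o(1)}$. The conditioning does not affect $\omega$ or $\zeta_1$, and $\|\xi\|=o_P(\sqrt L)$ still holds because $\|\Gamma\|=o_P(1)$. Thus
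$$\sqrt nz_j\ge(1+\delta-o_P(1))\sqrt{2L}.$$
By (3), $j\in\Lambda(1)$ with conditional probability tending to one. Let $\delta\downarrow0$. ∎

**Lemma 5.** *Use the sum rule with $D\ge1/m$, or the voting rule with $(1-\sqrt D)^2<\gamma'<\min\{\gamma,1\}$. Then $\mathbb E|\hat S\setminus S|=o(s)$, and for $j\in S$,*
$$\mathbb E[(\bar\kappa_j-D)\mathbf 1\{j\notin\hat S\}]\le2\eta+o(1).$$

*Proof.* Consider an index outside $S$. By Lemma 4(a) and independence across workers, the sum rule selects it with probability $O(q^{-1-\eta})$. The voting rule selects it with probability at most $(5\lceil q^{\gamma'}\rceil/q)^{k_0}$. Both are $o(1/q)$, which proves the first claim. It also shows that the master discards $\hat S$ with probability $o(1)$, so we may ignore that step.

Under the sum rule, the reported levels of a rejected index have mean at most $\max\{1/m,\eta^2\}$. Their mean differs from $m^{-1}\sum_t\ell_{tj}$ by at most $\eta$ in expected absolute value. Since $\kappa_{tj}\le\ell_{tj}$, the second claim follows.

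Under the voting rule, if fewer than $\eta m$ tasks have $r_{tj}\ge D$, then $\bar\kappa_j\le D+\eta$. Otherwise, with probability $1-o(1)$, at least $\eta q^{\gamma'}/2$ such tasks are sampled. They vote independently, and by Lemma 4(c) their expected number of votes for $j$ tends to infinity. So $j\in\hat S$ with probability $1-o(1)$. ∎

**Lemma 6.** *Use the dialogue with $\alpha>A_1(D)$, or the broadcast with $\alpha>A_m(D)$, and let $\eta$ be small enough. Conditionally on the data and $\hat S$, every worker satisfies*
$$\sum_{j\in\hat S}\ell_{tj}\,\mathbb P(j\notin T_t)\le D|\hat S|+o(s).$$

*Proof.* Call $(t,j)$ *clean* if, for every $\rho\in G$, no other member of $\Lambda_t(\rho)$ has the $\rho$-token of $j$. By a union bound, this fails with probability at most $4|G|q^{-\eta}=o(1)$.

*Dialogue.* The exchange about $j$ ends at $\rho=\ell_{tj}$ at the latest. For large $q$ it therefore costs at most $(1-\ell_{tj}+2\eta)\log_2q$ bits. If it is completed and $(t,j)$ is clean, then $j\in T_t$.

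Let $\bar\ell$ be the mean of $\ell_{tj}$ over $j\in\hat S$. Put $a=A_1(D)$ and $x=\min\{1,a/(1-\bar\ell)\}$. Add up the cost bounds over the first $\lfloor xs\rfloor$ buckets. The sum has mean at most $(1+\eta)(a+2\eta)s\log_2q+O(s)$ and variance $O(sL^2)$. For small $\eta$, these buckets are therefore completed with probability $1-o(1)$.

Hence $\mathbb P(j\notin T_t)\le1-x+o(1)$. This settles the case $x=1$. If $x<1$, then
$$\bar\ell(1-x)=1+a-(1-\bar\ell)-\frac a{1-\bar\ell}\le(1-\sqrt a)^2=D.$$

*Broadcast.* If the message is sent, $(t,j)$ is clean and $\rho_j\le\ell_{tj}$, then $j\in T_t$. By construction, $\ell_{tj}\mathbb P(\rho_j>\ell_{tj})\le D$. It remains to check the length of the message.

For fixed $m$, let $x_1\le\dots\le x_m$ be the numbers $\max\{\ell_{tj},D\}$ in order. Put $x_0=D$ and $x_{m+1}=1$. Then
$$\mathbb E(1-\rho_j)=\sum_{k=0}^m(x_{k+1}-x_k)\Big(1-\frac D{x_k}\Big)=1+mD-D\sum_{k=0}^m\frac{x_{k+1}}{x_k}\le A_m(D).$$
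The last step is the inequality of arithmetic and geometric means, since the ratios have product $1/D$. For $m\to\infty$ we have instead
$$\mathbb E(1-\rho_j)\le\int_D^1(1-D/x)\,dx=A_\infty(D).$$
The $\rho_j$ are independent and $s\to\infty$. So with probability $1-o(1)$ the length is at most $(1+\eta)(A_m(D)+2\eta)N$, which is below $\alpha N$ for small $\eta$. ∎

We now prove the upper bounds. If the claimed limit is $1$, local estimation attains it by Fact 1. Otherwise take any $D<1$ above the claimed limit.

For Theorem 2, use the sum rule with the dialogue or the broadcast. For Theorem 1, use the voting rule and the dialogue. The votes cost $O(q^{\gamma'}N)=o(mN)$ bits, so the total budget is respected. In each case Lemmas 4(b), 5 and 6 bound the risk, divided by $R_{\rm loc}$, by
$$\frac Ds\,\mathbb E\big(|S\setminus\hat S|+|\hat S|\big)+3\eta+o(1)=D+3\eta+o(1).$$
Let $\eta\downarrow0$, and then let $D$ decrease to the claimed limit. ∎

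## B Proof of the Lower Bounds in Theorem 2

We may assume that $q$ is an integer, since rounding it down changes $L$ by $o(1)$. Divide the indices into $s$ blocks of size $q$. Let $\theta=(\theta_1,\dots,\theta_s)$ pick an independent uniform index from each block. Write $S$ for the resulting set and $\mathbf 1_S$ for its indicator vector. A *sample of strength $r$* is a pair $Y=(X,y)$ drawn from (1) with $\beta=\sqrt{2rL/n}\,\mathbf 1_S$.

**Proposition 7.** *Fix $0<r_1<\dots<r_k<r_{k+1}=1$. Let $Y_1,\dots,Y_k$ be samples of strengths $r_1,\dots,r_k$, independent given $\theta$. Let $W$ be any finite-valued random variable, which may depend on $\theta$ and on all the samples. Put*
$$M_t=s^{-1}\mathbb E\big\|\mathbf 1_S-\mathbb E[\mathbf 1_S\mid W,Y_t]\big\|^2.$$
*Then, uniformly in $W$,*
$$\frac{H(W)}{sL}\ge\sum_{t=1}^k(r_{t+1}-r_t)(1-M_t)-o(1).$$

We may assume $H(W)\le sL$, since otherwise there is nothing to prove.

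The difficulty is that $W$ may be tailored to each sample, so the entropies $H(\theta\mid W,Y_t)$ cannot be compared directly. We compare each of them with a potential that depends only on the law of $(\theta,W)$. For $J\subseteq[s]$, let $\pi_w(\theta_J)$ be the probability of the subvector $\theta_J$ given $W=w$. Define
$$\psi_r(w,\theta)=\max_{J\subseteq[s]}\Big\{\log\frac{\pi_w(\theta_J)}{\pi_w(\theta)}-rL(s-|J|)\Big\},\qquad\phi(r)=\mathbb E\,\psi_r(W,\theta).$$
The maximum over $J$ is suggested by the notion of a spread family [Alweiss et al., 2021].

We have $0\le\psi_r\le-\log\pi_w(\theta)$, and $\phi$ is $sL$-Lipschitz. Moreover,
$$\phi(r)\ge H(\theta\mid W)-rsL,\qquad\phi(1)\le s\log2.\tag{5}$$
The first bound comes from $J=\emptyset$. For the second, $\mathbb E[\pi_W(\theta_J)/\pi_W(\theta)]\le q^{s-|J|}$ for every $J$. So $\mathbb Ee^{\psi_1}\le2^s$, and Jensen's inequality applies.

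**Lemma 8.** *If $Y$ has strength $r\le1$, then $H(\theta\mid W,Y)\ge\phi(r)-I(W;Y\mid\theta)-o(sL)$.*

*Proof.* Put $a=\sqrt{2rL/n}$. Let $f_{\theta_J}$ be the density of $Y$ when the indices in $\theta_J$ have coefficient $a$ and all others have coefficient zero. Consider the probability density
$$Q_w=2^{-s}\sum_{J\subseteq[s]}\sum_{\theta'_J}\pi_w(\theta_J')f_{\theta_J'}.$$
The variational bound on mutual information gives
$$I(\theta;Y\mid W)\le\mathbb E\,{\rm KL}(P_{Y\mid\theta,W}\,\|\,Q_W)=I(W;Y\mid\theta)+\mathbb E\log\frac{f_\theta(Y)}{Q_W(Y)}.\tag{6}$$

Let $u$ equal $a$ on $\{\theta_j:j\notin J\}$ and zero elsewhere. Then
$$\log\frac{f_\theta(Y)}{f_{\theta_J}(Y)}=\tfrac12\|Xu\|^2+\langle\epsilon,Xu\rangle\le rL(s-|J|)+\mathcal E,$$
where
$$\mathcal E=sL\big(\|X_S\|_{\rm op}^2/n-1\big)_++a\sum_{i\in S}|\langle\epsilon,X_i\rangle|.$$
The variable $\mathcal E$ does not involve $J$ or $W$. By Fact 3, $\mathbb E\mathcal E\le o(sL)+s\sqrt{2L}=o(sL)$.

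For every $J$ we have $Q_W\ge2^{-s}\pi_W(\theta_J)f_{\theta_J}$. Choosing the $J$ that attains $\psi_r(W,\theta)$ gives
$$\log\frac{f_\theta(Y)}{Q_W(Y)}\le-\log\pi_W(\theta)-\psi_r(W,\theta)+s\log2+\mathcal E.$$
Substitute this into (6), and use $H(\theta\mid W,Y)=H(\theta\mid W)-I(\theta;Y\mid W)$. ∎

**Lemma 9.** *Let $\mathcal L\subseteq[p]$ be a random set with $\mathbb E|S\setminus\mathcal L|=o(s)$. Suppose that, given $\theta$, the indices outside $S$ belong to $\mathcal L$ independently, each with probability at most $q^{-\rho}$. Then, however $W$ depends on $\mathcal L$,*
$$H(\theta\mid W,\mathcal L)\le\phi(\rho)+o(sL).$$

*Proof.* Let $\mathcal L^+=\mathcal L\cup S$, $h=\lceil\psi_\rho(W,\theta)\rceil$ and $U=(W,h)$. Describing the missing indices gives
$$H(\mathcal L^+\mid\mathcal L)\le s\log2+L\,\mathbb E|S\setminus\mathcal L|=o(sL).$$
Also $H(h)=O(\log(sL))$ by Fact 3. It therefore suffices to bound $H(\theta\mid U,\mathcal L^+)$.

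For a fixed value $u=(w,h)$, let
$$F_u=\{\theta':\pi_w(\theta')>0,\ \psi_\rho(w,\theta')\le h\}.$$
Every $\theta'\in F_u$ satisfies $\pi_w(\theta')/\pi_w(\theta'_J)\ge e^{-h}q^{-\rho(s-|J|)}$ for every $J$. These ratios sum to at most one when $\theta_J'$ is fixed. Hence, for every $J$ and $x_J$,
$$\#\{\theta'\in F_u:\theta_J'=x_J\}\le e^hq^{\rho(s-|J|)}.\tag{7}$$

Let $Z_u$ be $e^{-h}$ times the number of $\theta'\in F_u$ with all entries in $\mathcal L^+$. We bound its moments in the manner of Janson et al. [2004]. For every integer $K\ge1$,
$$\mathbb E[Z_u^K\mid\theta]\le(K+1)^{sK}.\tag{8}$$

To see this, expand the power as a sum over $\theta^1,\dots,\theta^K\in F_u$, and put $\theta^0=\theta$. Given $\theta^0,\dots,\theta^{i-1}$, classify $\theta^i$ by recording in each block the first earlier vector with which it agrees, or that there is none. There are at most $(K+1)^s$ classes. A class fixes $\theta^i$ on some set $J$, so (7) bounds its size. The other $s-|J|$ entries of each member are new and lie outside $S$. They contribute a probability factor of at most $q^{-\rho(s-|J|)}$. After normalization by $e^{-h}$, each class thus contributes at most $1$. Summing successively over $\theta^K,\dots,\theta^1$ proves (8).

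Write $P(u)=\mathbb P(U=u)$. Whatever the dependence between $U$ and $\mathcal L$,
$$\mathbb E[P(U)Z_U^K]\le\sum_uP(u)\,\mathbb EZ_u^K\le(K+1)^{sK}.$$
By Jensen's inequality, $\mathbb E\log Z_U\le H(U)/K+s\log(K+1)$. For $K=\lceil L\rceil$, this is $O(s\log L)$.

Given $(U,\mathcal L^+)$, the vector $\theta$ lies in a known set of size $e^hZ_U$. Hence
$$H(\theta\mid U,\mathcal L^+)\le\mathbb Eh+\mathbb E\log Z_U\le\phi(\rho)+O(s\log L).\qquad∎$$

*Proof of Proposition 7.* We use a discrete form of the incremental channel argument of Guo, Shamai and Verdú [2005]. Fix $t$, and write $r=r_t$, $r'=r_{t+1}$ and $Y_t=(X,y)$. Let
$$Y'=\sqrt{2(r'-r)L}\,\mathbf 1_S+g',$$
where $g'$ is a standard Gaussian vector independent of everything else. Define
$$V_i=\sqrt{\frac r{r'}}\,\frac{\langle X_i,y\rangle}{\|y\|}+\sqrt{1-\frac r{r'}}\;Y_i'.$$

Given $\theta$, the $V_i$ with $i\notin S$ are independent standard Gaussians. Since $sL/n\to0$, we have $\|y\|^2=n(1+o_P(1))$. For $i\in S$ we have $\langle X_i,y\rangle=\sqrt{2rLn}\,(1+o_P(1))$, and hence $V_i=\sqrt{2r'L}\,(1+o_P(1))$.

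So for every fixed $\rho\in(0,r')$, Lemma 9 applies to $\mathcal L=\{i:V_i\ge\sqrt{2\rho L}\}$. Letting $\rho\uparrow r'$ and using the Lipschitz property of $\phi$, we get
$$H(\theta\mid W,Y_t,Y')\le\phi(r')+o(sL).\tag{9}$$

Next, apply the variational bound with the identity-covariance Gaussian centered at $\mathbb E[Y'\mid W,Y_t]$. It gives $I(\theta;Y'\mid W,Y_t)\le(r'-r)sLM_t$. Together with Lemma 8 and (9), this yields
$$(r_{t+1}-r_t)sLM_t\ge\phi(r_t)-\phi(r_{t+1})-I(W;Y_t\mid\theta)-o(sL).$$
Sum over $t$. The potential telescopes, and (5) gives
$$sL\sum_t(r_{t+1}-r_t)M_t\ge(1-r_1)sL-I(W;\theta)-\sum_tI(W;Y_t\mid\theta)-o(sL).$$
The samples are independent given $\theta$, so
$$I(W;\theta)+\sum_tI(W;Y_t\mid\theta)\le I(W;\theta,Y_1,\dots,Y_k)\le H(W).$$
Since $1-r_1=\sum_t(r_{t+1}-r_t)$, the proposition follows. ∎

We now deduce the lower bounds. Each uses a prior, so we may fix the shared randomness. A worker with strength $r_t$ that receives $W$ has Bayes risk at least $r_tM_tR_{\rm loc}$.

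*Private messages.* Let $0<\alpha<1$, and give every task strength $r=1-\sqrt\alpha$. By Fact 3 and concavity, the entropies of the messages average to at most $(\alpha+o(1))sL$. Apply Proposition 7 with $k=1$ to each worker and average. The mean $\bar M$ of the $M_t$ satisfies $\alpha\ge(1-r)(1-\bar M)-o(1)$. Hence $r\bar M\ge(1-\sqrt\alpha)^2-o(1)$. The case $\alpha=0$ follows by monotonicity.

*Broadcast, fixed $m$.* Take $D\in(0,1)$ with $\alpha<A_m(D)$. Put $\lambda=D^{-1/(m+1)}$ and $r_t=\lambda^{t-m-1}$, so that $r_{t+1}-r_t=(\lambda-1)r_t$. With $\bar R=m^{-1}\sum_tr_tM_t$, Proposition 7 gives
$$\alpha+o(1)\ge1-\lambda^{-m}-m(\lambda-1)\bar R=A_m(D)-m(\lambda-1)(\bar R-D).$$
Thus $\bar R\ge D$ eventually. Let $D\uparrow D_m(\alpha)$.

*Broadcast, $m\to\infty$.* If $\alpha<A_\infty(D)$, fix $k$ with $\alpha<A_k(D)$. Divide the workers into $k$ nearly equal groups, and give the groups the $k$ strengths just described. Select the worker with the smallest Bayes risk in each group. The average risk of these $k$ workers is at most $1+o(1)$ times the overall average. By the preceding argument, it is eventually at least $DR_{\rm loc}$.

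*The term $1/m$.* For fixed $m$ and $r<1$, give every task strength $r/m$. The pooled data form one sample of size $mn$ and strength $r$. Apply Proposition 7 with $mn$ in place of $n$, with $k=1$ and with constant $W$. It gives $M_1\ge1-o(1)$. So even a centralized estimator has risk at least $(r/m-o(1))R_{\rm loc}$. Let $r\uparrow1$. ∎

## C Proof of the Lower Bound in Theorem 1

The bound $(1-\sqrt\alpha)_+^2$ follows from $R^{\rm tot}\ge R^{\rm priv}$, because the argument for private messages holds for every $m$. It remains to prove the bound $(1-\sqrt\gamma)^2$ when $\gamma<1$.

Fix $0<r<(1-\sqrt\gamma)^2$ and $\eta\in(0,1)$. Put $\chi=(1-\sqrt r)^2$, so that $\chi>\gamma$, and put $a=\sqrt{2rL/n}$. Let $S$ be a uniform $s$-subset of $[p]$, and let $\beta_t=a\mathbf 1_S$ for all $t$.

Fix the shared randomness and one worker. By projecting its output onto a ball, we may assume $\|\tilde\beta\|\le a\sqrt s$. Then $T=\{i:\tilde\beta_i\ge\eta a\}$ has at most $s/\eta^2$ elements. Append $T$ to the full transcript. The result $\Pi$ has entropy $O(msL)$ under any input distribution. We show that $\mathbb E|S\cap T|=o(s)$.

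Write $S=S'\cup\{i\}$, where $S'$ is a uniform set of size $s-1$ and $i$ is uniform outside it. Fix $S'$, and let $P_i$ be the law of one worker's data. Put $e=y-aX\mathbf 1_{S'}$ and $v=1+a^2$. Let $P_0$ be the law under which $e\sim\mathcal N(0,vI)$ is independent of $X$. Then
$$f_i=\frac{dP_i}{dP_0}=v^{n/2}\exp\Big(\frac{\|e\|^2}{2v}-\frac{\|e-aX_i\|^2}2\Big).$$
Under $P_0$, given $e$, the $f_i$ with $i\notin S'$ are independent and have mean one.

*Truncation.* For fixed $\lambda>0$, a Gaussian integral gives
$$\mathbb E_{P_i}f_i^\lambda=v^{\lambda n/2}(1-\lambda^2a^2/v)^{-n/2}=q^{(\lambda+\lambda^2)r+o(1)}.$$
Take $\lambda=r^{-1/2}-1$ and $\tau=q^{1-\chi}$. Markov's inequality gives $P_i(f_i>\tau)\le q^{-\chi+o(1)}$. Let $\tilde P_i$ have density
$$\tilde f_i=f_i\mathbf 1\{f_i\le\tau\}+\mathbb E_{P_0}[f_i\mathbf 1\{f_i>\tau\}\mid e]$$
with respect to $P_0$. Given $e$, the $\tilde f_i$ are still independent with mean one, and $0\le\tilde f_i\le2\tau$. Replacing $P_i$ by $\tilde P_i$ at all workers changes the law of $\Pi$ by at most $mq^{-\chi+o(1)}=o(1)$ in total variation.

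*One worker.* Let $E$ be an event with $P_0(E)>0$, and put $u_i=\tilde P_i(E)/P_0(E)$. For real numbers $\lambda_i$, convexity and conditional independence give
$$\mathbb E_{P_0}\exp\Big(\sum_i\frac{\lambda_i\tilde f_i}{2\tau}\Big)\le\exp\Big(\sum_i\frac{e^{\lambda_i}-1}{2\tau}\Big).$$
Restrict the expectation to $E$ and apply Jensen's inequality. This gives
$$\sum_i(\lambda_iu_i-e^{\lambda_i}+1)\le2\tau\log\frac1{P_0(E)}.$$
Choose $\lambda_i=\log\sqrt{u_i}$, taking a limit if $u_i=0$. Since $u\log\sqrt u\ge u-\sqrt u$, we obtain
$$\sum_{i\notin S'}(\sqrt{u_i}-1)^2\le2\tau\log\frac1{P_0(E)}.\tag{10}$$

*All workers.* Let $Q_0$ be the law of $\Pi$ when all inputs have law $P_0$. Let $Q_{it}$ be its law when only worker $t$ is switched to $\tilde P_i$, and $Q_i$ its law when all workers are switched.

Each event $\{\Pi=\pi\}$ is a product $E_1\times\dots\times E_m$. Apply (10) to each factor, multiply by $Q_0(\pi)$, and sum over $t$ and $\pi$. With $\mathsf h$ denoting Hellinger distance,
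$$\sum_{i\notin S'}\sum_t\mathsf h^2(Q_0,Q_{it})\le\tau H(Q_0)=O(\tau msL).$$
By Fact 2, the average of $\mathsf h^2(Q_0,Q_i)$ over $i\notin S'$ is
$$O(\tau mL/q)=q^{\gamma-\chi+o(1)}=o(1).$$

Under $Q_0$, the average over $i\notin S'$ of the probability that $i\in T$ is $O(1/(\eta^2q))$. The corresponding average is therefore $o(1)$ under $Q_i$, and also under the true law. This holds uniformly in $S'$, so $\mathbb E|S\cap T|=o(s)$.

Each index in $S\setminus T$ contributes at least $(1-\eta)^2a^2$ to the loss. Every worker thus has Bayes risk at least $((1-\eta)^2r-o(1))R_{\rm loc}$. Let $\eta\downarrow0$ and $r\uparrow(1-\sqrt\gamma)^2$. ∎

## D Proof of Corollary 3

For (i), the last step of Appendix B gives the centralized lower bound, and Theorem 2 with $\alpha=1$ gives the matching upper bound. The broadcast limit equals $1/m$ exactly when $\alpha\ge A_m(1/m)$, which is the stated quantity.

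For (ii), take the prior used for private messages and replace $\beta_1$ by a sufficiently large multiple of $\mathbf 1_S$. The condition on the row norms then holds. Proposition 7 allows the messages to depend on $\theta$, so the argument still applies to the other $m-1$ workers. Dropping one worker changes the average budget and the risk bound by factors $1+o(1)$. Protocols in the other two models can be simulated with private messages. ∎

## E Collection of Known Results

**Fact 1** [Guo et al., 2024, Theorem 5 and Proposition 1]. Consider one task from (1), with $s/p\to0$ and $s\log(p/s)/n\to0$. The minimax squared-error risk over $s$-sparse vectors is $(2+o(1))\sigma^2s\log(p/s)/n$. Best $s$-sparse least squares has maximum risk $O(\sigma^2s\log(p/s)/n)$.

**Fact 2** [Braverman et al., 2016, Lemma 2, from Jayram, 2009, Theorem 7]. Consider a blackboard protocol with $m$ players and two input laws $\mu_0,\mu_1$. For $b\in\{0,1\}^m$, let $\Pi_b$ be the law of the transcript when the inputs are independent and player $t$ has law $\mu_{b_t}$. Write $\mathsf h^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. For an absolute constant $C$,
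$$\mathsf h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_{t=1}^m\mathsf h^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_t}),$$
where $\mathbf e_t$ is the $t$-th unit vector. This applies to the total traffic model because the master has no input.

**Fact 3** (standard). A standard Gaussian satisfies $\mathbb P(|g|\ge x)\le e^{-x^2/2}$. An $n\times s$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt s+x$ with probability at most $e^{-x^2/2}$. A nonnegative integer random variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$. Consequently, a random binary string of mean length $\mu$ has entropy at most $\mu\log2+1+\log(1+\mu)$.
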